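# Stability of the Iterative Inversion Algorithms for Blind Source Separation with Linearly Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The iterative inversion algorithms for Blind Source Separation (BSS) drive the correlation matrix of two nonlinear functions of the outputs to the identity. Their known stability conditions refer to exact expectations and to a fixed number $N$ of sources. We prove that the same conditions, imposed with a margin, govern the batch algorithm that reuses one record of $L\ge CN$ independent samples. The step-size, the geometric rate and the spectral-norm radius of the ball of starting points are all independent of $N$. The order of $L$ is optimal.

We assume that the nonlinearities have three bounded derivatives, that the sources satisfy a logarithmic Sobolev inequality, and that the starting point does not depend on the record. Sample means are removed unless the sources are symmetric and the nonlinearities odd. Sources that satisfy only a Poincaré inequality, such as Laplacian ones, are covered when $L\ge CN\log^2N$.

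## 1 Introduction

In Blind Source Separation one observes a mixture
$$x=Hs$$
of $N\ge2$ real, independent, zero-mean sources, where the invertible matrix $H$ is unknown. A separating matrix $W$ produces the outputs
$$y=Wx=Gs,\qquad G=WH.$$
Once an order and a scale are assigned to the sources, the goal is $G=I$.

Cruces, Cichocki and Castedo [8] obtained many adaptive rules, including the natural gradient, from the recursion
$$W^{(n+1)}=W^{(n)}-\mu\left(E[f(y)g^T(y)]-I\right)W^{(n)},\tag{1}$$
in which $f$ and $g$ act componentwise. Their main theorem gives conditions for separation to be an asymptotically stable point of (1) when $\mu$ is small. It does not say how the step-size or the region of attraction depends on $N$. Nor does it cover the batch implementation, where the expectation becomes an average over a record that is reused at every iteration.

This paper proves the stability theorem for the batch algorithm, with constants independent of $N$ and a record length proportional to $N$. Both functions may be nonlinear, so no cost function is assumed to exist. The result is local. It needs nonlinearities with bounded derivatives, log-Sobolev sources, symmetry or centering, and a start chosen independently of the record. In the symmetric case we also show that each crosstalk coefficient keeps its classical Gaussian law whenever $N/L\to0$.

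Sections 2 and 3 set up the finite-record problem and the algorithms. Section 4 reviews earlier work, Section 5 states the results and Section 6 concludes. The longer proofs are in the appendices.

## 2 The Inversion Problem on a Finite Record

Let $S$ be the $N\times L$ matrix whose columns $s(1),\dots,s(L)$ are independent copies of $s$. For a matrix $Y$, we form $f(Y)$ by applying $f_i$ to the entries of row $i$. The sample correlation is
$$\hat R(G,S)=\frac1L\,f(GS)\,\Pi\,g(GS)^T.\tag{2}$$
We treat two cases together.

* **Symmetric case.** The sources are symmetric, all $f_i,g_i$ are odd, and $\Pi=I$. This is the batch estimate of [8].
* **Centered case.** No symmetry is assumed, and $\Pi=I-\mathbf 1\mathbf 1^T/L$ removes the sample means.

In both cases (2) estimates $R(G)=\operatorname{Cov}(f(Gs),g(Gs))$. Additive constants are irrelevant in the centered case, so we always take $E[f_i(s_i)]=E[g_i(s_i)]=0$.

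The equation to be solved is $\hat R(G,S)=I$. Since $\hat R$ has rank at most $L$, **it has no solution when $L<N$**.

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $|\cdot|$ for the Euclidean norm and $\circ$ for the entrywise product. We put $\epsilon=G-I$.

## 3 Batch Iterative Inversion Algorithms

In terms of $G$, the algorithms II1 and II2 of [8] are, respectively,
$$G^{(n+1)}=\left(I+\mu(\hat R(G^{(n)},S)-I)\right)^{-1}G^{(n)},\tag{3}$$
$$G^{(n+1)}=G^{(n)}-\mu\left(\hat R(G^{(n)},S)-I\right)G^{(n)}.\tag{4}$$

With all functions evaluated at $s_i$, define
$$a_i=E[f_i'],\quad b_i=E[s_ig_i],\quad c_i=E[g_i'],\quad d_i=E[s_if_i],\quad h_i=E[s_i(f_ig_i)'].$$
By independence, the derivative $\mathcal A$ of $R$ at the identity is
$$(\mathcal A\epsilon)_{ii}=h_i\epsilon_{ii},\qquad(\mathcal A\epsilon)_{ij}=a_ib_j\epsilon_{ij}+d_ic_j\epsilon_{ji}\quad(i\ne j).\tag{5}$$
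The stability inequalities of [8] are
$$h_i>0,\qquad a_ib_j+a_jb_i>0,\qquad \Delta_{ij}:=a_ia_jb_ib_j-c_ic_jd_id_j>0\qquad(i\neq j).\tag{6}$$
The remaining conditions in [8] hold here because $f_i$ and $g_i$ have zero mean.

Let $\varrho(\mu)$ be the spectral radius of $\mathcal T=\mathrm{Id}-\mu\mathcal A$. It is the largest value of $|1-\mu\lambda|$, where $\lambda$ runs over the $h_i$ and the roots of
$$\lambda^2-(a_ib_j+a_jb_i)\lambda+\Delta_{ij}=0,\qquad i\ne j.$$

### 3.1 Practical Considerations

Keeping $\varrho(\mu)$ away from one amounts to imposing (6) with a margin. Suppose the quantities in (6) are at least $\delta$ and all $|\lambda|\le\Lambda$. Then $\operatorname{Re}\lambda\ge\sigma:=\min(\delta/2,\delta/\Lambda)$, so
$$\varrho(\mu)^2\le1-\mu\sigma\qquad\text{for }0<\mu\le\sigma/\Lambda^2.$$
Conversely, $\varrho(\mu)\le\rho<1$ gives $\operatorname{Re}\lambda\ge\beta:=(1-\rho)/\mu$. The quantities in (6) are then at least $\beta$, $2\beta$ and $\beta^2$.

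A source satisfies the *Poincaré inequality* with constant $B$ if
$$\operatorname{Var}\varphi(s_i)\le B\,E[\varphi'(s_i)^2]$$
for locally Lipschitz $\varphi$. Every log-concave density satisfies it for some $B$ [4].

The stronger *log-Sobolev inequality* is
$$E[\varphi^2\log\varphi^2]-E[\varphi^2]\log E[\varphi^2]\le2B\,E[\varphi'^2].$$
It holds for Lipschitz functions of a Gaussian variable, including uniform sources, and for a bounded variable plus an independent Gaussian one [17].

## 4 Relation with Existing Results

**Local stability.** Conditions of the type (6) were obtained for one nonlinearity in [1, 6] and for two in [8]. A recent treatment of the natural gradient case is [9, Theorem 7.20]. These results concern the mean dynamics in a fixed dimension. The error analysis of Pham and Garat [15] also keeps $N$ fixed.

**Global results.** Cheung and Xu [7] prove global convergence for two channels and a cubic nonlinearity. The local maxima of the entrywise $\ell_4$ norm on the orthogonal group were classified by Boumal and by Jin (see [11]). These works concern particular criteria without sampling error.

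**Many sources.** The closest work on sample size is that of Auddy and Yuan [3]. They show that a sample size linear in $N$ is statistically sufficient. Their tractable estimators use order $N^2$ samples, and they give a lower bound of this order, up to logarithms, for low-degree polynomial methods. Our result does not conflict with that bound, since it assumes a start at a small constant distance from separation. We know of no earlier convergence proof for (4) with $L$ proportional to $N$, even when $g(y)=y$.

**Methods.** Following a trajectory when uniform bounds fail is the theme of [14], where leave-one-out sequences are used. We show instead that the iterates are Lipschitz functions of the record. Lipschitz extension has been used to obtain concentration for spin glass dynamics [16], and concentration of nonlinear images of random matrices is exploited in [13]. The Poincaré part of Lemma 2 is the argument of Huang and Tropp [10].

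## 5 Stability Analysis

Put
$$\ell=\begin{cases}\sqrt N+\log L&\text{for log-Sobolev sources,}\\ \sqrt N\log(2N)+\log L&\text{for Poincaré sources,}\end{cases}\qquad\gamma=\frac{\ell}{\sqrt L}.$$
For any $\gamma_0>0$, the condition $\gamma\le\gamma_0$ follows from $L\ge CN$ in the first case and from $L\ge CN\log^2N$ in the second, with $C=C(\gamma_0)$.

**Theorem 1.** *In the symmetric or the centered case, assume that:*

1. *The sources have densities and satisfy the log-Sobolev or the Poincaré inequality with constant $B\ge1$. They are scaled so that $E[f_ig_i]=1$.*
2. *The functions $f_i,g_i$ are $C^3$, and their first three derivatives are bounded by $B$.*
3. *The step-size satisfies $0<\mu\le B$ and $\varrho(\mu)\le\rho_0<1$.*

*Fix $\rho\in(\rho_0,1)$. There are positive constants $r_0,\gamma_0,C$, depending only on $B,\rho_0,\rho$, for which the following holds. If $\gamma\le\gamma_0$, there is a matrix $\hat G=\hat G(S)$ such that, for each deterministic start with $\|G^{(0)}-I\|\le r_0$, with probability at least $1-e^{-\ell}$:*

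* *$\hat G$ is an asymptotically stable point of the II2 algorithm (4), with $\hat R(\hat G,S)=I$ and $\|\hat G-I\|\le C\gamma$;*
* *for all $n\ge0$,*
$$\|G^{(n)}-\hat G\|_F\le C\rho^n\|G^{(0)}-\hat G\|_F,\tag{7}$$
$$\|G^{(n)}-I\|\le C\rho^n\|G^{(0)}-I\|+C\gamma.\tag{8}$$

*Conversely, fix $N$, $\mu$ and a model satisfying assumptions 1 and 2. Suppose there are $r_0,C$ and $\rho<1$ such that, for each such start and all large $L$, (8) holds with probability at least $1/2$. Then $\varrho(\mu)\le\rho$, so (6) holds with a margin.*

Appendix A contains the proof. The ball of starting points allows a constant interference-to-signal ratio at every output simultaneously.

**Corollary 1.** *Theorem 1 also holds for the II1 algorithm (3).*

**Proof:** With $Q=\hat R-I$, the two updates differ by $\mu^2Q^2(I+\mu Q)^{-1}G$. On the admissible pairs of Appendix A, Lemma 4 gives $\|Q\|\le Cr$ and $\|Q-\tilde Q\|_F\le C\eta$. The extra term therefore changes by at most $Cr\eta$ between two such pairs. Under (19), its spectral norm is at most $C(\|\epsilon\|^2+\gamma)$. Hence (22) and (24) persist, and the rest of the proof is unchanged. □

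The next result shows that, to first order, the other $N-2$ sources do not affect the crosstalk between a given pair.

**Corollary 2.** *In the symmetric case, under assumptions 1–3 and $\gamma\le\gamma_0$, put*
$$\zeta_{ij}=-\frac1{\Delta_{ij}\sqrt L}\sum_{t=1}^L\Big[a_jb_i\,f_i(S_{it})g_j(S_{jt})-d_ic_j\,f_j(S_{jt})g_i(S_{it})\Big].$$
*There is an event $\Omega_*$ of probability at least $1-e^{-\ell}$ such that, for all $i\ne j$,*
$$E\big[(\sqrt L\,\hat G_{ij}-\zeta_{ij})^2\,\mathbf 1_{\Omega_*}\big]\le C\sqrt\gamma.$$
*Keep $B,\rho_0$ and the sources and nonlinearities of channels $i,j$ fixed. If $\gamma\to0$, then $\sqrt L\,\hat G_{ij}$ converges in law to a zero-mean Gaussian variable of variance*
$$\frac{a_j^2b_i^2E[f_i^2]E[g_j^2]+d_i^2c_j^2E[f_j^2]E[g_i^2]-2a_jb_id_ic_j}{\Delta_{ij}^2}.$$
*For log-Sobolev sources, $\gamma\to0$ is equivalent to $N/L\to0$.*

**Proof:** Apply Appendix A with $G^{(0)}=I$ and $r=\sqrt\gamma$, and let $\Omega_*=\Omega_{L+1}$. By (22), applied to two fixed points, $\hat G$ is $C/\sqrt L$-Lipschitz on $\Omega_*$. By (14),
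$$X:=\hat G-I+\mathcal A^{-1}\Xi=-\mathcal A^{-1}\mathcal N(\hat G,S).$$
The operator $\mathcal A^{-1}=\mu\sum_n\mathcal T^n$ is bounded by Lemma 1. Lemma 4 then shows that $X$ is $C\gamma^{1/4}/\sqrt L$-Lipschitz on $\Omega_*$.

Changing the sign of row $i$ of $S$ conjugates $\Xi$ and every iterate by a diagonal sign matrix. It preserves $\Omega_*$ and changes the sign of $X_{ij}$. Extend $X_{ij}$ to all records with the same Lipschitz constant, and take its odd part under this sign change. The resulting function has zero mean, so (9) bounds its second moment by $C\sqrt\gamma/L$.

Finally, (5) gives $\sqrt L\,X_{ij}=\sqrt L\,\hat G_{ij}-\zeta_{ij}$, and the ordinary central limit theorem applies to $\zeta_{ij}$. □

The start in Theorem 1 is fixed before the record is drawn. For (8), this restriction cannot in general be dropped.

**Proposition 1.** *Consider the symmetric log-Sobolev case under assumptions 1 and 2. Suppose that $N\ge3$, $|g_N|\le B$ and $\operatorname{Var}f_i'(s_i)\ge1/B$ for all $i$. There are $c,C>0$, depending only on $B$, with the following property. If $\gamma\le c$ and $L\le N^2$, then with probability at least $c$ some matrix $G$ satisfies*
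$$\|G-I\|\le C\gamma,\qquad\|\hat R(G,S)-I\|\ge(cN/\sqrt L-C)\gamma.$$

Appendix B gives the proof. When $\mu$ is fixed and $L=o(N^2)$, such a start violates (8) at $n=1$. Thus an estimate that is uniform over the ball could not yield Theorem 1.

## 6 Conclusions

For nonlinearities with three bounded derivatives and log-Sobolev sources, the classical inequalities, with a margin, control the batch iterative inversion algorithms down to the optimal order of sample size. The basin radius, the step-size and the rate do not deteriorate as sources are added. The analysis does not cover discrete sources or the cubic nonlinearity, and it does not provide the initial matrix. We do not know whether the factor $\log^2N$ is needed for Poincaré sources.

## A Stability Analysis of the Batch II2 Algorithm

Constants $c,C$ depend only on $B,\rho_0,\rho$. We use a parameter $r$ with $\sqrt\gamma\le r\le r_1$, where $r_1<1$ is a small constant chosen below. The constants do not depend on $r$. Note that $\sqrt N\le\ell$, $e^{-\ell}\le1/L$ and $L\ge\gamma^{-2}$.

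Lipschitz constants refer to Euclidean and Frobenius norms. An event is *likely* if it fails with probability at most $Ce^{-3\ell}$.

We use the following standard facts [12]. The log-Sobolev inequality implies the Poincaré inequality, and both pass to product measures with the same constant. In particular,
$$\operatorname{Var}F\le B\,E|\nabla F|^2.\tag{9}$$
If $F$ is 1-Lipschitz, then $P(|F-EF|>t)\le Ce^{-t/C}$. In the log-Sobolev case the bound is $2e^{-t^2/(2B)}$.

### A.1 The linear recursion

**Lemma 1.** *Let $\rho_1=(\rho_0+\rho)/2$. For both the spectral and the Frobenius norm, $\mathcal A$ has operator norm at most $C$ and $\mathcal T^n$ has operator norm at most $C\rho_1^n$.*

**Proof:** The numbers $h_i$ and the vectors $\theta_i=(a_i,b_i,c_i,d_i)$ are bounded. Transposition, extraction of the diagonal and multiplication by bounded diagonal matrices are bounded in both norms. This proves the first claim.

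Let $z\in\mathbb C$ with $|z|=\rho_1$, and put $\delta=\rho_1-\rho_0$. The resolvent $(z-\mathcal T)^{-1}$ divides each diagonal entry by a number of modulus at least $\delta$. Off the diagonal it gives
$$\frac{(z-1+\mu a_jb_i)\epsilon_{ij}-\mu d_ic_j\epsilon_{ji}}{p_z(\theta_i,\theta_j)},$$
where the polynomial $p_z$ is the determinant of the corresponding $2\times2$ block. We have $|p_z(\theta_i,\theta_j)|\ge\delta^2$, and the numerator defines a bounded operator.

Choose a smooth function $\chi$ on $\mathbb C$ equal to $1/w$ for $|w|\ge\delta^2$. Multiply $\chi(p_z)$ by a fixed smooth cutoff equal to one on a box containing all $(\theta_i,\theta_j)$. The result $m_z$ is a compactly supported function on $\mathbb R^8$ whose derivatives are bounded uniformly in $z$ and $\mu$. Its Fourier transform therefore has $L^1$ norm at most $C$.

By Fourier inversion, entrywise multiplication by $m_z(\theta_i,\theta_j)$ is an integral, of total weight at most $C$, of maps $X\mapsto UXV$ with $U,V$ diagonal and unitary. Hence the resolvent is bounded by $C$ in both norms. Cauchy's formula on $|z|=\rho_1$ gives the second claim. □

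Define $\|X\|_*=\sup_{n\ge0}\rho_1^{-n}\|\mathcal T^nX\|$, and define $\|X\|_{F*}$ in the same way from the Frobenius norm. Each lies between the original norm and $C$ times it, and $\mathcal T$ contracts each by the factor $\rho_1$.

### A.2 Properties of the record

**Lemma 2.** *Let $M(S)$ be a 1-Lipschitz matrix function with $k\le3N$ rows, and put $\sigma^2=\|E[MM^T]\|$. It is likely that*
$$\|MM^T-E[MM^T]\|\le C\ell(\sigma+\ell),\qquad\|M\|\le C(\sigma+\ell).$$
*If $M$ has at most $N$ columns, it is also likely that $\|M-EM\|\le C\ell$.*

**Proof:** The map $M\mapsto X=(MM^T)^{1/2}$ is $\sqrt2$-Lipschitz in the Frobenius norm [2]. We first show that $E\|X-EX\|\le C\ell$.

In the log-Sobolev case, apply the Gaussian tail bound to $u^TXu$, with $u$ in a $1/4$-net of the sphere of size at most $9^k$. This gives $E\|X-EX\|\le C\sqrt N$.

In the Poincaré case, let $Y$ be the difference of two independent copies of $X$. Let $\partial_e$ run over the derivatives in the entries of both records. For a unit vector $u$, the map $Yu$ is 2-Lipschitz with values in $\mathbb R^k$, so $\sum_e(\partial_eY)^2\preceq4kI$.

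Put $\tau=c/\sqrt N$. By convexity, a squared divided difference of $\sinh$ is at most the average of $\cosh^2$ at the two endpoints. Working in an eigenbasis of $Y$, we obtain
$$\|\partial_e\sinh(\tau Y)\|_F^2\le\tau^2\operatorname{tr}\big[\cosh^2(\tau Y)(\partial_eY)^2\big].$$
Since $E\sinh(\tau Y)=0$, (9) gives
$$E\operatorname{tr}\sinh^2(\tau Y)\le4Bk\tau^2\big(k+E\operatorname{tr}\sinh^2(\tau Y)\big).$$
For small $c$ these expectations are finite, by the exponential tail bound, and $4Bk\tau^2\le1/2$. Thus $E\operatorname{tr}\sinh^2(\tau Y)\le k$. Jensen's inequality yields $E\|X-EX\|\le E\|Y\|\le C\sqrt N\log(2N)$.

In both cases $\|X-EX\|$ is Lipschitz. It is therefore likely to be at most $C\ell$, and its second moment is at most $C\ell^2$. The first two assertions follow from $\|EX\|\le\sigma$ and $E[X^2]-(EX)^2=E[(X-EX)^2]$.

For the last assertion, (9) gives $E|(M-EM)^Tu|^2\le BN$ for unit $u$. Apply the second assertion to $M-EM$. □

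Let $z=(s;f(s);g(s))\in\mathbb R^{3N}$, and let $Z$ be the matrix with columns $z(t)$. Put
$$\Xi=\hat R(I,S)-I,\qquad J_i=E[f_i'(s_i)\,s\,g(s)^T].$$
Each $J_i$ is diagonal. We denote row $i$ of $S$ by $S_i$.

**Lemma 3.** *Outside an event of probability $CNe^{-3\ell}$,*
$$\|Z\|\le C\sqrt L,\qquad\|\Xi\|\le C\gamma,\tag{10}$$
$$\|Z\operatorname{diag}(\omega)\|+\|Z\Pi\operatorname{diag}(\omega)\|\le C\sqrt{rL}\quad\text{whenever }\max_t|\omega_t|\le1,\ |\omega|\le r\sqrt L,\tag{11}$$
$$\big\|L^{-1}S\operatorname{diag}(f_i'(S_i))\,\Pi\,g(S)^T-J_i\big\|\le Cr\quad\text{for all }i,\tag{12}$$
*and the analogue of (12) holds with $f$ and $g$ interchanged.*

**Proof:** The vector $z$ has zero mean and is a $C$-Lipschitz function of $s$. Hence $E(u^Tz)^4\le C$ for unit $u$. By Lemma 2 and scalar concentration, it is likely that
$$\|ZZ^T/L-E[zz^T]\|\le C\gamma,\qquad|Z\mathbf 1/L|\le C\gamma.$$
These imply (10).

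Let $q(x)=\min(x^2,1/r)$, and let $w$ be one of the $2N+1$ weights $1,f_i'(s_i),g_i'(s_i)$. Consider
$$\sup_{|u|=1}\Big|\frac1L\sum_tw(t)\,q(u^Tz(t))-E[w\,q(u^Tz)]\Big|.$$
The maps $x\mapsto w(t)q(x)$ vanish at zero and are $Cr^{-1/2}$-Lipschitz. Symmetrization and the contraction principle [5] bound the mean of this supremum by $Cr^{-1/2}\sqrt{N/L}$. Changing one column changes it by at most $C/(rL)$. By the bounded differences inequality [5], it is likely to be at most $C\gamma/r\le Cr$.

Also $0\le x^2-q(x)\le rx^4$. Taking $w=1$ and using the bound on $ZZ^T$, we find
$$\sup_{|u|=1}\frac1L\sum_t\big[(u^Tz(t))^2-q(u^Tz(t))\big]\le Cr.\tag{13}$$
Consequently,
$$\frac1L\sum_t\omega_t^2(u^Tz(t))^2\le\frac{|\omega|^2}{rL}+Cr\le Cr.$$
Removing the truncation by means of (13) also gives
$$\Big\|\frac1L\sum_tw(t)z(t)z(t)^T-E[wzz^T]\Big\|\le Cr.$$
These are (11) and (12) for $\Pi=I$. Centering adds rank-one terms of norm at most $C\gamma r\sqrt L$ in (11) and $C\gamma$ in (12). □

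Let $\Omega$ be the set of records satisfying the conclusions of Lemma 3. Let $\Gamma$ be the group $\{\pm I\}$ in the symmetric case, and the group of $L\times L$ permutation matrices in the centered case. The maps $S\mapsto SP$, $P\in\Gamma$, preserve the law of $S$, the set $\Omega$ and the function $\hat R$.

### A.3 Comparison of two records

Put $\Psi_f=f(GS)-f(S)$ and $\Psi_g=g(GS)-g(S)$. Call the pair $(G,S)$ *admissible* if
$$S\in\Omega,\qquad\|\epsilon\|\le r,\qquad\|\Psi_f\Pi\|\le r\sqrt L,\qquad\|\Psi_g\Pi\|\le r\sqrt L.$$
Define the remainder $\mathcal N$ by
$$(\hat R(G,S)-I)G=\Xi+\mathcal A\epsilon+\mathcal N(G,S).\tag{14}$$

**Lemma 4.** *Let $(G,S)$ and $(\tilde G,\tilde S)$ be admissible, with tildes marking the quantities of the second pair. Put $\eta=\|G-\tilde G\|_F+\|S-\tilde S\|_F/\sqrt L$. Then*
$$\|\hat R(G,S)-I\|\le Cr,\qquad\|\hat R(G,S)-\hat R(\tilde G,\tilde S)\|_F\le C\eta,$$
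$$\|\Xi-\tilde\Xi\|_F\le C\|S-\tilde S\|_F/\sqrt L,\qquad\|\mathcal N-\tilde{\mathcal N}\|_F\le C\sqrt r\,\eta.$$

**Proof:** The bound on $\Xi-\tilde\Xi$ follows from (10). So does the first bound, since
$$\Theta:=\hat R(G,S)-\hat R(I,S)=\frac1L\Big[\Psi_f\Pi g(S)^T+f(S)\Pi\Psi_g^T+\Psi_f\Pi\Psi_g^T\Big].\tag{15}$$

Write $D=G-\tilde G$, $V=S-\tilde S$ and $S_\tau=\tilde S+\tau V$. Integrating along segments gives
$$\Psi_f-\tilde\Psi_f=f'(S)\circ(DS)+U_1\circ(DS)+U_2\circ V+U_3\circ(\tilde\epsilon V),\tag{16}$$
where
$$U_1=\int_0^1\big[f'((\tilde G+\tau D)S)-f'(S)\big]d\tau,$$
$$U_2=\int_0^1\big[f'(\tilde GS_\tau)-f'(S_\tau)\big]d\tau,\qquad U_3=\int_0^1f'(\tilde GS_\tau)\,d\tau.$$
Their entries are bounded by $2B$, so $\|\Psi_f-\tilde\Psi_f\|_F\le C\sqrt L\,\eta$. By (10) and the bound on $f''$, every row of $U_1$ and $U_2$ has norm at most $Cr\sqrt L$. After division by a constant, these rows can serve as $\omega$ in (11).

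Multiply (16) on the right by $\Pi g(S)^T/L$. The four terms contribute as follows.

* By (12), row $i$ of the first is $D_iJ_i$, up to an error $Cr|D_i|$.
* By (11) for $S$, row $i$ of the second has norm at most $C\sqrt r\,|D_i|$.
* By (11) for $g(S)\Pi$, row $i$ of the third has norm at most $C\sqrt{r/L}\,|V_i|$.
* The fourth has Frobenius norm at most $Cr\|V\|_F/\sqrt L$.

The same argument applies to $f(S)\Pi(\Psi_g-\tilde\Psi_g)^T/L$, and the two leading terms add up to $\mathcal AD$. The rest of $L(\Theta-\tilde\Theta)$ is
$$\tilde\Psi_f\Pi\big(g(S)-g(\tilde S)\big)^T+\big(f(S)-f(\tilde S)\big)\Pi\tilde\Psi_g^T+(\Psi_f-\tilde\Psi_f)\Pi\Psi_g^T+\tilde\Psi_f\Pi(\Psi_g-\tilde\Psi_g)^T.$$
Each product has one factor of spectral norm at most $r\sqrt L$ and one of Frobenius norm at most $C\sqrt L\,\eta$. Therefore
$$\|\Theta-\tilde\Theta-\mathcal AD\|_F\le C\sqrt r\,\eta,\tag{17}$$
which also gives the second bound of the lemma.

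Finally, $\mathcal N=\Theta-\mathcal A\epsilon+(\hat R-I)\epsilon$. Both factors of the last product have spectral norm at most $Cr$, and they change by at most $C\eta$ in Frobenius norm. Together with (17), this proves the last bound. □

### A.4 Matrices that depend on the record

The next lemma handles the reuse of data. A matrix that depends on the record in a Lipschitz way can be replaced by its mean, at a cost $C\gamma$ in spectral norm.

**Lemma 5.** *Let $\Omega'\subset\Omega$ be a $\Gamma$-invariant Borel set. Let $G(S)$ be $\Gamma$-invariant and $K/\sqrt L$-Lipschitz on $\Omega'$, with $\|\epsilon\|\le1$. Outside an event of probability $Ce^{-3\ell}$, every $S\in\Omega'$ satisfies*
$$\|\Psi_f\Pi\|+\|\Psi_g\Pi\|\le C(\|\epsilon\|+\gamma)\sqrt L,\tag{18}$$
$$\|\hat R(G,S)-I-\mathcal A\epsilon\|\le C(\|\epsilon\|^2+\gamma).\tag{19}$$
*Here $C$ may also depend on $K$.*

**Proof:** *Step 1: constant $G$.* Put $v=\epsilon s$, so that $E[v_k^4]\le C\|\epsilon\|^4$. For a unit vector $u$, write $u^Tf(Gs)=\xi_0+\xi_1+\xi_2$, where
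$$\xi_0=u^Tf(s),\qquad\xi_1=u^T(f'(s)\circ v).$$
Differentiation in $s_k$ gives
$$\partial_k\xi_1=u_kf_k''(s_k)v_k+\big[\epsilon^T(u\circ f'(s))\big]_k,$$
$$\partial_k\xi_2=u_k\big[f_k'(s_k+v_k)-f_k'(s_k)-f_k''(s_k)v_k\big]+\big[\epsilon^T\big(u\circ(f'(s+v)-f'(s))\big)\big]_k.$$
By (9), $\operatorname{Var}\xi_m\le C\|\epsilon\|^{2m}$ for $m=0,1,2$. The same holds for $g$. In the covariance of the two expansions, the terms of total order zero and one give $I+\mathcal A\epsilon$. Hence
$$\|\operatorname{Cov}(f(Gs)-f(s))\|\le C\|\epsilon\|^2,\qquad\|R(G)-I-\mathcal A\epsilon\|\le C\|\epsilon\|^2.\tag{20}$$

Apply Lemma 2 to $\Psi_f\Pi$, to $\Psi_g\Pi$, and to the stacked matrix $(f(GS);g(GS))\Pi$. Each is $C$-Lipschitz. For each, $E[MM^T]$ is $\operatorname{tr}\Pi$ times the covariance of one column before multiplication by $\Pi$. Together with (20), this proves (18) and (19) for constant $G$.

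*Step 2: extension.* By Kirszbraun's theorem, $G(S)$ extends to all records with the same Lipschitz constant. Project the extension, in Frobenius norm, onto the convex set $\{\|G-I\|\le1\}$, and average it over $\Gamma$. These operations do not change its values on $\Omega'$ or increase its Lipschitz constant.

Let $\bar G=E[G(S)]$. By Lemma 2, it is likely that $\|G-\bar G\|\le C\gamma$. Since $\|G-\bar G\|\le2$ always, we also have $E\|G-\bar G\|^2\le C\gamma^2$.

*Step 3: replacing $G$ by $\bar G$.* Let $S^\flat$ be the Frobenius projection of $S$ onto the spectral ball of radius $C\sqrt L$, with $C$ as in (10). This projection is 1-Lipschitz, commutes with $\Gamma$, and is the identity on $\Omega$. The matrix
$$M=\big[f(G(S)S^\flat)-f(\bar GS^\flat)\big]\Pi$$
is $C$-Lipschitz and satisfies $M(SP)=M(S)P$ for $P\in\Gamma$. It follows that $EM=0$. In the symmetric case, take $P=-I$. In the centered case, the columns of $EM$ are equal and sum to zero.

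Fix a unit vector $u$ and let $\phi_t(G,S)=u^T[f(Gs(t))-f(\bar Gs(t))]$, with $G$ and $S$ regarded as separate arguments. Its nonzero gradients are
$$\nabla_G\phi_t=\big(u\circ f'(Gs(t))\big)s(t)^T,$$
$$\nabla_{s(t)}\phi_t=G^T\big(u\circ f'(Gs(t))\big)-\bar G^T\big(u\circ f'(\bar Gs(t))\big).$$
For $\|G\|\le2$ and $\|S\|\le C\sqrt L$, we obtain
$$\sum_t\|\nabla_G\phi_t\|_F^2\le B^2\|S\|_F^2\le CNL,$$
$$\sum_t|\nabla_{s(t)}\phi_t|^2\le CL\|G-\bar G\|^2+C\sum_iu_i^2\big|(G-\bar G)_iS\big|^2\le CL\|G-\bar G\|^2.$$
Now substitute $(G(S),S^\flat)$. The chain rule and (9), summed over the coordinates of $M^Tu$, give
$$E|M^Tu|^2\le C\Big(\frac{K^2}L\,NL+L\,E\|G-\bar G\|^2\Big)\le C\ell^2.$$
By Lemma 2, it is likely that
$$\|M\|\le C\ell=C\gamma\sqrt L.\tag{21}$$
The same bound holds with $g$ in place of $f$.

Apply Step 1 to $\bar G$. By (10), (18) for $\bar G$, and (21), replacing $\bar G$ by $G(S)$ changes $\Psi_f\Pi$ and $\Psi_g\Pi$ by at most $C\gamma\sqrt L$, and $\hat R$ by at most $C\gamma$. It changes $\epsilon$ and $\mathcal A\epsilon$ by at most $C\gamma$. This proves (18) and (19). □

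### A.5 Proof of Theorem 1

By (14), the II2 update is
$$\mathcal F(G,S)=I+\mathcal T\epsilon-\mu\Xi-\mu\mathcal N(G,S).$$
For small $r_1$, Lemmas 1 and 4 show that any two admissible pairs satisfy
$$\|\mathcal F(G,S)-\mathcal F(\tilde G,\tilde S)\|_{F*}\le\rho\|G-\tilde G\|_{F*}+\frac{C_1}{\sqrt L}\|S-\tilde S\|_F.\tag{22}$$
Set $K=C_1/(1-\rho)$ and fix the constants of Lemma 5 for this $K$. Decreasing $r_1$ later does not affect them.

**The first $L$ iterations.** Let $\|\epsilon^{(0)}\|\le c_0r$, with $c_0$ small. Put $\Omega_0=\Omega$. Let $\Omega_{n+1}$ consist of the records in $\Omega_n$ for which (18) and (19) hold at $G=G^{(n)}(S)$. The iterates and these sets are $\Gamma$-invariant.

We claim that, on $\Omega_n$,
$$\|\epsilon^{(m)}\|_*\le\rho^m\|\epsilon^{(0)}\|_*+C_2\gamma\qquad(m\le n),\tag{23}$$
and that for $m<n$ the pair $(G^{(m)},S)$ satisfies the three norm bounds of admissibility with $r/2$ in place of $r$.

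Indeed, suppose (23) holds for some $m<n$. Since $\gamma\le r^2$, we have $\|\epsilon^{(m)}\|\le Cc_0r+C_2r^2$. For small $c_0$ and $r_1$, this and (18) give the admissibility bounds. From (19),
$$\|\epsilon^{(m+1)}-\mathcal T\epsilon^{(m)}\|\le C\big(\|\epsilon^{(m)}\|^2+\gamma\big).\tag{24}$$
Therefore $\|\epsilon^{(m+1)}\|_*\le\rho\|\epsilon^{(m)}\|_*+C_3\gamma$ for small $r_1$. Taking $C_2=C_3/(1-\rho)$ proves the claim.

For two records in $\Omega_n$, we may now iterate (22) from their common starting point. This shows that $G^{(n)}$ is $K/\sqrt L$-Lipschitz on $\Omega_n$, with the same $K$ for every $n$. Lemma 5 gives $P(\Omega_n\setminus\Omega_{n+1})\le Ce^{-3\ell}$. Together with Lemma 3,
$$P(S\notin\Omega_{L+1})\le CLe^{-3\ell}\le\tfrac12e^{-\ell}$$
when $\gamma_0$ is small.

**The remaining iterations.** Fix $S\in\Omega_{L+1}$, and let $\mathcal U$ be the set of $G$ for which $(G,S)$ is admissible. By (22), the update contracts the $F*$-distance between any two points of $\mathcal U$.

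The maps $\Psi_f$ and $\Psi_g$ are $C\sqrt L$-Lipschitz in $G$. The margin $r/2$ therefore ensures that $\mathcal U$ contains the Frobenius ball of radius $cr$ about $G^{(L-1)}$. Moreover,
$$\|G^{(L)}-G^{(L-1)}\|_{F*}\le C\rho^{L-1}\sqrt N\le C\rho^{L-1}\sqrt L\,\gamma\le(1-\rho)\gamma,$$
because $L\ge\gamma_0^{-2}$ is large.

Since $\gamma\le r^2<cr$, the closed $F*$-ball of radius $\gamma$ about $G^{(L-1)}$ lies in the interior of $\mathcal U$ and is mapped into itself. It contains all later iterates and an asymptotically stable fixed point. All iterates thus lie in $\mathcal U$, and (22) gives (7) for this fixed point.

Bound (23) and the radius of the ball give (8) for all $n$. Letting $n\to\infty$ shows that the fixed point is within $C\gamma$ of $I$. It is therefore invertible, and so it solves $\hat R=I$.

Define $\hat G$ as the limit of the iteration started at $I$, and as $I$ if there is no limit. Take $r=r_1$, $r_0=c_0r_1$ and $\gamma_0\le r_1^2$. Intersect the events $\Omega_{L+1}$ for the starts $I$ and $G^{(0)}$. By (22), $\mathcal U$ contains at most one fixed point, so the two limits coincide. This proves the direct part.

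**The converse.** Keep $N$ fixed and let $L\to\infty$. By the law of large numbers and the Lipschitz bounds, $\hat R\to R$ in probability, uniformly on compact sets. Thus (8) implies $\|\epsilon^{(n)}\|\le C\rho^n\|\epsilon^{(0)}\|$ for the recursion driven by $R$. By (20), the derivative at $I$ of its $n$-th iterate is $\mathcal T^n$. Hence $\mathcal T^n$ has norm at most $C\rho^n$ for every $n$, and $\varrho(\mu)\le\rho$. □

## B Starting Points that Depend on the Record

We prove Proposition 1. Choose disjoint sets $I_1,I_2\subset\{1,\dots,N-1\}$, each of size $\lfloor(N-1)/2\rfloor$. Define
$$F_{it}=(f_i'(S_{it})-a_i)\,g_N(S_{Nt})\quad(i\in I_1),\qquad X=\frac1LFS_{I_2}^T,$$
where $S_{I_2}$ consists of the rows indexed by $I_2$.

By Lemma 2 and $|g_N|\le B$, it is likely that $\|F\|\le C\sqrt L$. Given such an $F$, the matrix $X$ is a zero-mean, $C/\sqrt L$-Lipschitz function of $S_{I_2}$. So it is likely that $\|X\|\le C\gamma$.

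The scaling $E[f_kg_k]=1$ bounds $E[s_k^2]$ and $E[g_k^2]$ away from zero. Each entry of $X$ is an average of independent zero-mean terms, with $E[X_{ik}^2]\ge c/L$ and $E[X_{ik}^4]\le C/L^2$. The Paley–Zygmund inequality gives $\|X\|_F^2\ge cN^2/L$ with probability at least $c$. For small $\gamma$, this bound, $\|X\|\le C\gamma$ and (10) hold together with probability bounded below.

Let $\epsilon$ equal $\theta X$ on the block $I_1\times I_2$ and zero elsewhere, where $\theta>0$ is a small constant. Put $w=L^{-1}\sum_ts(t)g_N(S_{Nt})$, so that $|w|\le C$. Output $N$ is unchanged. For $i\in I_1$, Taylor's formula and (10) give
$$\hat R(I+\epsilon,S)_{iN}=\Xi_{iN}+a_i(\epsilon w)_i+\theta|X_i|^2+e_i,\qquad|e_i|\le C\theta^2|X_i|^2.$$
The first two terms form a vector of norm at most $C\gamma$. For small $\theta$, the last two add up to at least $\theta|X_i|^2/2$. Hence
$$\|\hat R(I+\epsilon,S)-I\|\ge\frac{\theta\|X\|_F^2}{2\sqrt N}-C\gamma\ge\frac{cN^{3/2}}L-C\gamma.$$
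Since $L\le N^2$ implies $\gamma\le C\sqrt{N/L}$, the proposition follows. □
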